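# Sharp thresholds for quantum tomography from Pauli measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-$r$ quantum state in dimension $d$ has about $2rd$ real parameters, but existing guarantees for recovering it from random Pauli measurements require order $rd\log^2 d$ of them. We determine the number that is needed for a random state of fixed rank. A non-convex algorithm, built on sparse projections onto the simplex, recovers the state in polynomial time from $(2+\epsilon)rd$ measurements, and no method succeeds with $(2-\epsilon)rd$. Convex recovery has a sharp threshold at $6rd$. Both results follow from a universality theorem: smooth iterations behave in the same way under Pauli and Gaussian measurements, even when only $O(d)$ of the $d^2$ Pauli coefficients are observed.

## 1. Introduction

Let $d=2^n$ and let $X^\star=V\Lambda V^H$ be a state on $n$ qubits. Here $V$ is a Haar-distributed unitary matrix and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)$, with $\lambda_1\ge\dots\ge\lambda_r>0$ summing to one. Draw $P_1,\dots,P_m$ independently and uniformly from the $d^2-1$ non-identity Pauli matrices, and observe
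$$y=\mathcal A X^\star,\qquad (\mathcal AX)_i=\alpha^{-1/2}\operatorname{tr}(P_iX),\qquad m=\lceil\alpha d\rceil .$$
The rank, the spectrum and $\alpha$ are fixed, and $d\to\infty$. We consider two questions.

**Problem 1** (Non-convex). For which $\alpha$ can $X^\star$ be recovered from $y$ in time polynomial in $d$?

**Problem 2** (Convex). For which $\alpha$ do positivity and the nuclear norm single out $X^\star$ among the matrices that fit $y$?

*The thresholds are $\alpha=2r$ for Problem 1 and $\alpha=6r$ for Problem 2.*

The first threshold is the parameter count, so efficient computation costs no extra measurements to leading order. Discarding the rank constraint triples the number required.

These questions come from Kyrillidis, Becker, Cevher and Koch [1]. They pointed out that the nuclear norm is constant on density matrices, and derived the exact projection $\mathcal P$ onto density matrices of rank at most $r$. They then ran
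$$X^{t+1}=\mathcal P\big(X^t+\mu\,\mathcal A^*(y-\mathcal AX^t)\big)\tag{1}$$
on random real states, using between $2rd$ and $5rd$ Pauli measurements. Above $2rd$ it was markedly more accurate than the convex methods. Their guarantees rest on the restricted isometry property, which Liu [2] proved for order $rd\log^6d$ measurements, so they do not cover this range. We prove that (1), suitably initialized, succeeds on the entire interval $2r<\alpha<6r$, and that the convex methods fail there.

For an arbitrary fixed state, $O(rd\log^2d)$ random Pauli measurements suffice [3, 4]. Under restricted isometry, positivity alone forces recovery [5]; see [6] for a recent survey. Specially designed measurements of other kinds reach $O(rd)$ [7]. For random Pauli measurements, some assumption on the state is unavoidable at this scale: a stabilizer state gives $y=0$ with probability tending to $e^{-\alpha}$.

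More is known for Gaussian measurements. There the convex threshold at low rank is three times the parameter count [8, 9]. The closest work to ours is by Romanov and Gavish [10]. They combined approximate message passing [11] with optimal spectral shrinkage and observed recovery near the parameter count in simulations. Our initialization is a smoothed Hermitian version of their algorithm.

Our main contribution is the passage from Gaussian to Pauli measurements. The universality theorems for recovery problems that we know of assume independent entries, or a number of measurements proportional to the ambient dimension [12–16]. Here each measurement contains only $2\log_2d$ random bits, and $m/d^2\to0$. We use Lindeberg's exchange method, as in [12], and let the randomness of the signal compensate for the structure of the measurements, as in [15, 16]. Chen et al. [17] used an exchange argument to compare random Pauli sums with Gaussian matrices. In their setting the coefficients do not depend on the Pauli matrices, whereas ours are chosen adaptively from the data.

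**Notation:** $\mathbb H$ is the space of Hermitian $d\times d$ matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The projector onto the range of $X^\star$ is $\Pi$, and $X_\perp=(I-\Pi)X(I-\Pi)$. The tangent space $\mathcal T=\{X:X_\perp=0\}$ has dimension $k=2rd-r^2$, and its elements have rank at most $2r$. The orthogonal projection onto it is $\mathcal P_{\mathcal T}$. Constants $c,C>0$ may depend on $r$, $\alpha$ and the spectrum, and $d$ is always large. "Whp" means with probability tending to one, and $o_P(1)$ denotes a term whose Euclidean norm tends to zero in probability.

## 2. Preliminaries

**Basic definitions:**

**Definition 2.1** (Projector $\mathcal P$). $\mathcal P(W)$ is a density matrix of rank at most $r$ nearest to $W$ in Frobenius norm. By [1], it is obtained by keeping the $r$ largest eigenvalues of $W$ and projecting them onto the simplex.

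**Definition 2.2** (The two models). All our statements are invariant under unitary conjugation, so we may take $X^\star=\Lambda$ and $(\mathcal AX)_i=\alpha^{-1/2}\langle A_i,X\rangle$. In the *Pauli model*, $A_i=V^HP_iV$. In the *Gaussian model*, $A_i=G_i$ are independent GUE matrices, normalized so that $\langle G_i,X\rangle\sim N(0,\|X\|_F^2/d)$.

**Definition 2.3** (Operator $\mathcal K$). Put $\mathcal K=\mathcal A^*\mathcal A=\alpha^{-1}\sum_iA_i\langle A_i,\cdot\rangle$. We measure linear maps on $\mathbb H$ by $|\mathcal K|=\sup\{\|\mathcal KN\|:\|N\|_*\le1\}$. Thus
$$|\mathcal K|=\frac1\alpha\max_{\|\psi\|_2=1}\sum_i(\psi^HA_i\psi)^2,\qquad \|\mathcal AN\|_2\le|\mathcal K|^{1/2}\|N\|_*,\qquad\|\mathcal A^*z\|\le|\mathcal K|^{1/2}\|z\|_2 .$$

**Known results:** Besides standard facts about Gaussian matrices, we use the following.

**(F1)** [18, Theorem 5.17] If $f$ is 1-Lipschitz on the unitary group in Frobenius norm, then $\Pr(|f(V)-\mathbb Ef|>s)\le2e^{-cds^2}$.

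**(F2)** [2, Theorem 2.1] Draw $m_0=\lceil Cd\log^6d\rceil$ matrices uniformly from all $d^2$ Pauli matrices. With probability at least $3/4$, every unit vector $\psi$ satisfies $\sum_{i\le m_0}(\psi^HP_i\psi)^2\le4m_0/d$.

**(F3)** [19, Theorem 3.1] Let $x_1,\dots,x_N\in\mathbb R^p$ be i.i.d., with $\mathbb Exx^T=I$ and $\mathbb E\langle x,v\rangle^4\le h^2$ for unit $v$. With probability at least $1-\delta$,
$$\lambda_{\min}\Big(\frac1N\sum_ix_ix_i^T\Big)\ge1-7h\sqrt{(p+2\log(2/\delta))/N}.$$

**(F4)** [20, Theorems 2.1, 2.2] Let $G$ be GUE and $\sigma>0$. Let $x_1\ge x_2\ge\cdots$ and $v_1,v_2,\dots$ be the eigenvalues and unit eigenvectors of $X^\star+\sigma G$. For $j\le r$ the following limits hold in probability. If $\lambda_j>\sigma$, then $x_j\to\lambda_j+\sigma^2/\lambda_j$ and $v_j^HX^\star v_j\to\lambda_j-\sigma^2/\lambda_j$. Otherwise $x_j\to2\sigma$. Also $\|G\|\to2$.

**Lemma 1.** *There is $C_0=C_0(\alpha)\ge1$ such that, for all integers $j\ge1$,*
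$$\Pr(|\mathcal K|>C_0j\log^6d)\le2^{-j}\ \text{ (Pauli)},\qquad\Pr(|\mathcal K|>C_0j)\le e^{-jd}\ \text{ (Gaussian)}.$$

*Proof.* Call $\max_\psi\sum(\psi^HP_i\psi)^2$ the weight of a list of Pauli matrices. The identity occurs among $m$ uniform draws with probability at most $m/d^2$. So by (F2), our list has weight at most $w=C\log^6d$ with probability at least $1/2$.

Cut the list into consecutive blocks, closing each block when its weight first exceeds $w$. Weight is monotone and subadditive, and every block has weight at most $w+1$. A total weight above $j(w+1)$ therefore requires $j$ closed blocks. Each block closes with conditional probability at most $1/2$.

In the Gaussian model, $(\alpha|\mathcal K|)^{1/2}$ is the maximum of the $N(0,1/d)$ variables $\sum_iz_i\psi^HG_i\psi$ over unit $z,\psi$. Take a union bound over $1/8$-nets, which have size $e^{O(d)}$. ∎

In particular, $|\mathcal K|\le\log^7d$ whp in the Pauli model.

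**Lemma 2.** *Measure the arguments of all derivatives in operator norm.*

*(a) For $f\in C_c^\infty(\mathbb R)$, each derivative of $M\mapsto f(M)$ is bounded in operator norm, uniformly in $d$. On an open set where $\operatorname{rank}f(M)\le r$, the same holds in nuclear norm.*

*(b) On Hermitian matrices of order $q$, the function $\nu(M)=\beta^{-1}\log\operatorname{tr}(e^{\beta M}+e^{-\beta M})$ satisfies $0\le\nu(M)-\|M\|\le\beta^{-1}\log 2q$. Its $j$-th derivative is bounded by $C_j\beta^{j-1}$ for $j\ge1$.*

*Proof.* (a) Write $f(M)=\int\hat f(s)e^{isM}ds$. By Duhamel's formula, the $j$-th derivative of $e^{isM}$ has norm at most $|s|^j$. On the given open set, a $j$-th derivative of $f(M)$ is a limit of finite differences with $2^j$ terms, so it has rank at most $2^jr$.

(b) The first claim is immediate. Duhamel's formula and Hölder's inequality bound the $j$-th derivative of $\operatorname{tr}e^{M}$ by $\operatorname{tr}e^M$. Now apply the chain rule. ∎

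## 3. Underlying local problems

### 3.1 Injectivity on the tangent space

**Lemma 3.** *Let $\alpha>2r$. Whp,*
$$\|\mathcal A\Delta\|_2^2\ge\gamma\|\Delta\|_F^2\quad\text{for all }\Delta\in\mathcal T,\tag{2}$$
*with a constant $\gamma=\gamma(r,\alpha)>0$ in the Gaussian model, and with $\gamma=\log^{-10}d$ in the Pauli model.*

*Proof.* In the Gaussian model, $\mathcal A|_{\mathcal T}$ is an $m\times k$ matrix with independent $N(0,1/(\alpha d))$ entries. Its least singular value tends to $1-\sqrt{2r/\alpha}$.

For the Pauli model, return to the frame $X^\star=V\Lambda V^H$, and let $U=(u_1,\dots,u_r)$ be the first $r$ columns of $V$. At a cost of $m/d^2$ in probability, draw each $P_i$ from all $d^2$ Pauli matrices. For a Pauli matrix $Q$, the variable $u_a^TQu_b$ is centered, and so is $u_a^HQu_b$ if $Q\ne I$. By (F1), whp they are all at most $C\sqrt{\log d/d}$ in modulus. Fix such a $V$.

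The vectors $x_i=\sqrt d\,\mathcal P_{\mathcal T}P_i\in\mathcal T\cong\mathbb R^k$ satisfy $\mathbb Exx^T=I$. We claim that, for every symmetric matrix $H$,
$$\operatorname{Var}(x^THx)\le C\log d\,\|H\|_F^2.\tag{3}$$
Indeed, $\mathcal P_{\mathcal T}P$ is a real-linear function of $PU$ of norm at most 3. Hence $x^THx/d$ is the real part of a sum of $2r^2$ terms of the forms $u_a^HPH'Pu_b$ and $u_a^TP^TH'Pu_b$, with $\|H'\|_F\le9\|H\|_F$.

Expand $H'=\sum_Qh_QQ$, so that $\sum|h_Q|^2=\|H'\|_F^2/d$. We have $PQP=\chi_Q(P)Q$, where the signs $\chi_Q$ are orthonormal functions of $P$ and $\chi_I=1$. A term of the first form therefore has variance $\sum_{Q\neq I}|h_Q|^2|u_a^HQu_b|^2$. Since $P^T=\pm P$, a term of the second form has second absolute moment $\sum_Q|h_Q|^2|u_a^TQu_b|^2$. This proves (3).

We now use part of the sample to control most directions. Put
$$m_1=\lceil(r+\alpha/2)d\rceil,\quad\Sigma=\frac1d\sum_{i\le m_1}x_ix_i^T,\quad\vartheta=\log^{-2}d,\quad R=(\Sigma+\vartheta I)^{-1},\quad\tau=\frac{\operatorname{tr}R}d.$$
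Let $R_i$ be defined like $R$ with $x_i$ omitted, and let $a_i=x_i^TR_ix_i/d$. By (3) and $|\operatorname{tr}R-\operatorname{tr}R_i|\le1/\vartheta$, we have $\mathbb E|a_i-\tau|\to0$. The Sherman–Morrison formula gives
$$\sum_{i\le m_1}\frac{a_i}{1+a_i}=\operatorname{tr}R\Sigma\le k.$$
Thus $\tau/(1+\tau)\le k/m_1+o_P(1)$. Since $k/m_1\le 2r/(r+\alpha/2)<1$, we get $\tau\le C$ whp. The span $\mathcal E$ of the eigenvectors of $\Sigma$ with eigenvalue at most $\vartheta$ then has dimension at most $2\vartheta\tau d\le Cd/\log^2d$.

Apply (F3) on $\mathcal E$ to the remaining $m-m_1\ge cd$ vectors. By (3) we can take $h^2=C\log d$, and we take $\delta=1/d$. Whp, $\|\mathcal A\Delta\|_2\ge c\|\Delta\|_F$ on $\mathcal E$.

Finally, split $\Delta\in\mathcal T$ as $\Delta_1+\Delta_2$ with $\Delta_1\in\mathcal E$ and $\Delta_2\perp\mathcal E$. Then
$$\vartheta\|\Delta_2\|_F^2\le\alpha\|\mathcal A\Delta\|_2^2,\qquad c\|\Delta_1\|_F\le\|\mathcal A\Delta\|_2+\sqrt{2r|\mathcal K|}\,\|\Delta_2\|_F.$$
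With $|\mathcal K|\le\log^7d$, this yields $\|\Delta\|_F^2\le C\log^9d\,\|\mathcal A\Delta\|_2^2$. ∎

### 3.2 Convergence near the solution

On the ball $\|W-X^\star\|<\lambda_r/3$, the simplex projection only shifts the top $r$ eigenvalues. So there
$$\mathcal P(W)=Wf(W)-\tfrac1r\big(\operatorname{tr}Wf(W)-1\big)f(W),\tag{4}$$
where $f\in C_c^\infty$ is a fixed function for which $f(W)$ is the projector onto the top $r$ eigenvectors. By Lemma 2, $\mathcal P$ has bounded derivatives from operator norm to nuclear norm on this ball. Differentiating (4) at $X^\star$ gives $H\mapsto\mathcal P_{\mathcal T}H-\langle\Pi,H\rangle\Pi/r$. This is the orthogonal projection $\mathcal P_0$ onto the traceless elements of $\mathcal T$.

**Lemma 4.** *There is $C_1=C_1(r,\lambda_r)\ge16/\lambda_r$ with the following property. Assume (2), and let $0<\mu\le\min\{1,1/(2r|\mathcal K|)\}$. Let $y=\mathcal AX^\star+\xi$ with $\|\xi\|_2\le1/C_1$. If $X^t$ is a density matrix of rank at most $r$ and $e=\|X^t-X^\star\|_F\le\mu\gamma/C_1$, then (1) gives*
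$$\|X^{t+1}-X^\star\|_F\le(1-\mu\gamma/2)\,e+C_1\|\xi\|_2 .$$

*Proof.* Let $\Delta=X^t-X^\star$. The argument of $\mathcal P$ in (1) is $X^\star+(\Delta-\mu\mathcal K\Delta)+\mu\mathcal A^*\xi$. The last two terms have operator norms at most $2e$ and $\|\xi\|_2$, so (4) applies. Since $X^t=\mathcal P(X^t)$, Taylor's theorem gives $\|\Delta-\mathcal P_0\Delta\|_*\le Ce^2$. Applying it again,
$$X^{t+1}-X^\star=(\mathcal P_0-\mu\mathcal P_0\mathcal K\mathcal P_0)\Delta+O(e^2+\|\xi\|_2)$$
in Frobenius norm. On $\mathcal T$, the quadratic form of $\mu\mathcal K$ lies between $\mu\gamma$ and 1. The first term therefore has norm at most $(1-\mu\gamma)e$, and the claim follows for large $C_1$. ∎

## 4. Recovery via sparse projections onto the simplex

It remains to enter the neighborhood in Lemma 4, whose radius tends to zero in the Pauli model. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,2.06]$ and equals 1 on $[2.12,\infty)$. Define
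$$\eta(x)=\chi(x)\sqrt{x^2-4},\qquad\omega(x)=\eta(x)\big(x-\sqrt{x^2-4}\big),$$
with both functions zero for $x\le2.06$. Let $\mu_0=1/(2rC_0)$ and $T_1=\lceil(\log\log d)^2\rceil$. The constant $T_0$ is chosen in Section 5.2.

**Algorithm 1**

1. *(Initialize.)* Set $X^0=0$ and $z^0=y$.
2. *(Pass messages.)* For $t=0,\dots,T_0-1$, compute
$$\sigma_t=\|z^t\|_2/\sqrt\alpha,\qquad R^t=X^t+\mathcal A^*z^t,\qquad b_t=\alpha^{-1}\operatorname{tr}\omega(R^t/\sigma_t),$$
$$X^{t+1}=\sigma_t\,\eta(R^t/\sigma_t),\qquad z^{t+1}=y-\mathcal AX^{t+1}+b_tz^t.$$
3. *(Take long steps.)* Replace $X^{T_0}$ by $\mathcal P(X^{T_0})$. Run (1) for $T_1$ steps with $\mu=\mu_0$.
4. *(Take short steps.)* Continue (1) with $\mu=\log^{-8}d$.

Each iteration costs one eigendecomposition and $O(d^3)$ further operations at most. All iterations use the same measurements.

Step 2 is governed by a scalar recursion. Put $\ell(\lambda)=\lambda^2$ for $0<\lambda\le1$, and
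$$\ell(\lambda)=2-\lambda^{-2}+\big(1-\chi(\lambda+\lambda^{-1})\big)^2(\lambda-\lambda^{-1})^2\qquad(\lambda>1).$$
We always have $\ell(\lambda)\le\lambda^2$, and the last term vanishes for $\lambda\ge\sqrt2$. Hence $0<\ell\le2$. Define positive numbers $s_t$ by
$$s_0^2=\frac{\|X^\star\|_F^2}\alpha,\qquad s_{t+1}^2=\frac{s_t^2}\alpha\sum_{j=1}^r\ell(\lambda_j/s_t)\le\frac{2r}\alpha s_t^2.\tag{5}$$
The recursion contracts whenever $\alpha>2r$.

The next lemma is the state evolution anticipated in [10]. The general theorem of [21] takes $m$ proportional to the ambient dimension, so we give a proof, using the conditioning method of [22, 23].

**Lemma 5.** *In the Gaussian model, for each fixed $t$, the iterates of Step 2 satisfy*
$$\sigma_t\to s_t,\qquad\|X^t-X^\star\|_F^2\to\alpha s_t^2,\qquad\|R^t-X^\star\|\to2s_t\qquad\text{in probability.}$$

*Proof.* Let $\Delta^t=X^\star-X^t$. By Gram–Schmidt, choose orthonormal $e_0,e_1,\dots\in\mathbb H$ and $f_0,f_1,\dots\in\mathbb R^m$ with $\Delta^t\in\operatorname{span}(e_0,\dots,e_t)$ and $z^t\in\operatorname{span}(f_0,\dots,f_t)$. In a degenerate step, choose the new vector by any fixed measurable rule.

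Reveal $\mathcal Ae_0,\mathcal A^*f_0,\mathcal Ae_1,\dots$ in this order. Each direction is determined by the earlier answers, and the unrevealed block of $\mathcal A$ remains Gaussian and independent of them. So we can construct $g_t\sim N(0,I_m/(\alpha d))$ and $H_t\sim\alpha^{-1/2}\mathrm{GUE}$, each independent of everything before it, such that
$$\mathcal Ae_t-g_t\in\operatorname{span}(f_0,\dots,f_{t-1}),\qquad\mathcal A^*f_t-H_t\in\operatorname{span}(e_0,\dots,e_t).$$
It follows that $\langle f_u,\mathcal Ae_v\rangle$ equals $\langle H_u,e_v\rangle$ for $u<v$, and $\langle f_u,g_v\rangle$ for $u\ge v$. By independence, $\langle f_u,g_v\rangle=o_P(1)$ for $u<v$, and $\langle H_u,e_v\rangle=o_P(1)$ for $u\ge v$. Therefore, as long as $\Delta^t$ and $z^t$ are bounded in probability,
$$\mathcal A\Delta^t=\sum_{u\le t}g_u\langle e_u,\Delta^t\rangle+\sum_{u<t}f_u\langle H_u,\Delta^t\rangle+o_P(1),\tag{6}$$
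$$\mathcal A^*z^t=\sum_{u\le t}H_u\langle f_u,z^t\rangle+\sum_{u\le t}e_u\langle g_u,z^t\rangle+o_P(1).\tag{7}$$

We prove by induction that
$$\|\Delta^t\|_F^2\to\alpha s_t^2,\qquad z^t=\sum_{u\le t}g_u\langle e_u,\Delta^t\rangle+o_P(1).\tag{8}$$
This is clear for $t=0$. Assume it for $t$. The $g_u$ are asymptotically orthonormal, so $\sigma_t\to s_t$, and the second sum in (7) is $\Delta^t+o_P(1)$. Hence
$$R^t=X^\star+H(a)+o_P(1),\qquad H(a)=\sum_{u\le t}a_uH_u,\qquad a_u=\langle f_u,z^t\rangle.$$

First suppose that $a$ is deterministic, with $\|a\|_2^2=\alpha s_t^2$. Then $H(a)$ is $s_t$ times a GUE matrix. Let $X(a)$ and $b(a)$ be computed from $X^\star+H(a)$ as in Step 2. For $\lambda>1$ and $x=\lambda+1/\lambda$, we have $\sqrt{x^2-4}=\lambda-1/\lambda$ and $\omega(x)=2\eta(x)/\lambda$. So (F4) gives
$$\|H(a)\|\to2s_t,\qquad\|X(a)-X^\star\|_F^2\to\alpha s_{t+1}^2,\qquad\langle H(a),X(a)\rangle=\|a\|_2^2\,b(a)+o_P(1).$$
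The matrix $H_u-a_uH(a)/\|a\|_2^2$ is independent of $H(a)$, so its inner product with $X(a)$ is $o_P(1)$. Thus
$$\langle H_u,X(a)\rangle=a_ub(a)+o_P(1).$$

Now allow $a$ to be random. By a finite net, whp $\|H(a)\|\le2.01s_t$ on the whole sphere $\|a\|_2^2=\alpha s_t^2$. At most $r$ eigenvalues then reach the support of $\eta$, even after a small perturbation. By Lemma 2(a), the quantities above are locally Lipschitz in $a$, in $\sigma_t$ and in the matrix argument, uniformly in $d$. A net of fixed mesh, which we then let tend to zero, shows that the limits also hold for the actual $a$, $\sigma_t$ and $R^t$.

Finally, $\langle H_u,X^\star\rangle=o_P(1)$. So at time $t+1$, the second sum in (6) is $-b_t\sum_ua_uf_u+o_P(1)=-b_tz^t+o_P(1)$. It cancels the last term of $z^{t+1}=\mathcal A\Delta^{t+1}+b_tz^t$, which proves (8) for $t+1$. ∎

## 5. Main results

### 5.1 Universality of Pauli measurements

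We describe an iteration, together with the claims to be proved about it, as a sequence of queries and tests.

**Definition 5.1** (Program). A program of length $T$ and size $K\ge2$ performs the following for $t=1,\dots,T$.

- It forms a *query* $N_t=\Phi_t(M_1,\dots,M_{t-1})\in\mathbb H$ and receives $M_t=\mathcal KN_t$.
- It *tests* whether $\|\Psi_t(M_1,\dots,M_t)\|<1$, and stops if not. Here $\Psi_t$ is a direct sum of at most five Hermitian matrices of order at most $d$, one of which is $M_t/\log d$.

The maps are deterministic and may depend on $X^\star=\Lambda$. Each need only be defined on the open set where the earlier tests pass and, in the case of $\Psi_t$, where $\|M_t\|<\log d$. There the maps are $C^3$, and their values and first three derivatives are bounded by $K$. Outputs of $\Phi_t$ are measured in nuclear norm, and everything else in operator norm.

The program *accepts* if all tests pass. It accepts *with margin* if $\|\Psi_t\|\le1-1/K$ for all $t$.

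**Theorem 1.** *Let $T+\log K\le(\log\log d)^{O(1)}$. Suppose a program accepts with margin with probability $p$ in the Gaussian model. Then in the Pauli model, with probability at least $p-d^{-1/6+o(1)}$, it accepts and satisfies $|\langle A_i,N_t\rangle|\le d^{-1/3}$ for all $i,t$.*

A single measurement can change $\mathcal K$ by a constant in the norm $|\cdot|$, and it enters every iteration. We will see that it changes the output by only about $1/d$. A sign symmetry gives this bound, and a Clifford symmetry shows that the leading term has the same mean in both models.

*Proof.* **Step 1: Smoothing the tests.** Take $\nu$ from Lemma 2(b), with error at most $1/(4K)$. For $j=1,2$, choose a smooth cutoff $\kappa_j$ with values in $[0,1]$ that equals 1 below $1-\frac{4-j}{4K}$ and 0 above $1-\frac{3-j}{4K}$. Put
$$w_t^j=\prod_{u\le t}\kappa_j(\nu(\Psi_u)),$$
extended by zero. By induction on $t$, its closed support lies in the open set where the first $t$ tests pass, so it is globally $C^3$.

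Replace $\Phi_t$ by $w^2_{t-1}\Phi_t$, and let $F=w_T^1(M_1,\dots,M_T)\in[0,1]$ be the output of the modified program. All maps are now globally defined, with three derivatives bounded by $(KT\log d)^{O(1)}$. Acceptance with margin implies $F=1$. Conversely, if $F>0$, then the modified and original programs agree and the latter accepts. It therefore suffices to compare $\mathbb EF$ in the two models and to bound the modified queries.

**Step 2: Hybrid operators.** Take $V$, all $P_i$ and all $G_i$ independent. A *hybrid* is an operator $\mathcal K=\alpha^{-1}\sum_AA\langle A,\cdot\rangle$, where $A$ ranges over a fixed sublist of the $2m$ matrices $V^HP_iV$ and $G_i$.

Let $L$ be 2 plus the sum of the norms of the full Pauli and the full Gaussian operator. Then $L$ does not depend on $V$, every hybrid has $|\mathcal K|\le L$, and $\|A\|^2\le\alpha L$. We write $D$ for a bound of the form $(KL)^{(\log\log d)^{O(1)}}$, which may change from line to line. We write $Y\prec a$ if $\|Y\|_{L^q}\le d^{o(1)}a$ for every fixed $q$, uniformly over hybrids and the parameters below. Lemma 1 gives $\|L\|_{L^q}\le Cq\log^6d$ for all $q\ge1$. Hence $D\prec1$.

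We also perturb the answers, setting $M_t=\mathcal KN_t+Z_t$ for given $Z=(Z_1,\dots,Z_T)$. This defines functions $N_t(\mathcal K,Z)$ and $F(\mathcal K,Z)$. On $|\mathcal K|\le L$, their first three derivatives in $(\mathcal K,Z)$ are bounded by $D$. Indeed, suppose the derivatives of order $j\le3$ up to some time are bounded by $x^j$. By the chain rule, those at the next time are bounded by $(x(KLT\log d)^{C})^j$.

**Step 3: Measurements are nearly orthogonal to iterates.** Fix a Pauli matrix $P\ne I$ and put $B=V^HPV$. Let $\Gamma(\mathcal K,B)\in\mathbb H$ be a deterministic function that is bounded by $D$ and $D$-Lipschitz, in nuclear norm, on $|\mathcal K|\le L$, $\|B\|\le1$. Let $A$ be one of the $2m$ matrices, not occurring in $\mathcal K$ if it is Gaussian. We claim that
$$\langle A,\Gamma\rangle\,\mathbf 1_{A\ne B}\prec d^{-1/2},\tag{9}$$
and that the indicator can be dropped if $\Gamma$ does not depend on $B$.

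For Gaussian $A$ this follows from independence. For $A=V^HP'V$, condition on all $P_i$ and $G_i$. If $P'\ne P$, some Pauli matrix $Q$ commutes with $P$ and anticommutes with $P'$. The substitution $V\mapsto QV$ preserves Haar measure. It changes each $V^HP_iV$ by at most a sign, so it fixes $\mathcal K$. It also fixes $B$ and negates $A$. Hence $\langle A,\Gamma\rangle$ has mean zero over $V$. It is $D$-Lipschitz in $V$, so (F1) gives (9). If $\Gamma$ does not depend on $B$, any $Q$ anticommuting with $P'$ will do.

Taking $\Gamma=N_t(\mathcal K,0)$, Markov's inequality and a union bound give the assertion about $\langle A_i,N_t\rangle$, with failure probability $O(1/d)$.

**Step 4: Adding one measurement.** Fix $\theta\in[0,2]^T$ and write $\theta B=(\theta_1B,\dots,\theta_TB)$. Let $f(\mathcal K,Z)$ be either $F$ or one of the functions $\langle B,N_t\rangle$. Let $A$ be absent from $\mathcal K$, and let $\mathcal K^+$ be the hybrid with $A$ added. Comparing the two recursions shows that
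$$f(\mathcal K^+,\theta B)=f(\mathcal K,\theta B+cA),\qquad\text{where}\quad c_t=\alpha^{-1}\langle A,N_t(\mathcal K,\theta B+cA)\rangle.$$
The right side of the equation for $c_t$ involves only $c_1,\dots,c_{t-1}$. Define, at the point $(\mathcal K,\theta B)$,
$$\zeta_t=\alpha^{-1}\langle A,N_t\rangle,\qquad\varphi_t=\partial_{Z_t}f[A],$$
$$J_{tu}=\alpha^{-1}\langle A,\partial_{Z_u}N_t[A]\rangle,\qquad S_{tu}=\partial_{Z_t}\partial_{Z_u}f[A,A].$$
All of these are bounded by $D$. The matrix $J$ is strictly lower triangular, so $\|(I-J)^{-1}\|\le D$. Induction on $t$ gives $\|c\|_2\le D\|\zeta\|_2$, and Taylor's theorem gives $c=\zeta+Jc+O(D\|\zeta\|_2^2)$. Expanding $f$ to second order, we obtain
$$f(\mathcal K^+,\theta B)-f(\mathcal K,\theta B)=\varphi^T(I-J)^{-1}\zeta+\tfrac12\zeta^T(I-J)^{-T}S(I-J)^{-1}\zeta+O\big(D(\|\varphi\|_2+\|\zeta\|_2)^3\big).\tag{10}$$

The nuclear norm is dual to the operator norm, so both $\zeta_t$ and $\varphi_t$ have the form $\langle A,\Gamma\rangle$ of Step 3. Outside the event $A=B$, the difference (10) is therefore $\prec d^{-1}$, and its remainder is $\prec d^{-3/2}$. The event $A=B$ has probability at most $1/(d^2-1)$, and $|f|\le D$. So the difference has second moment at most $d^{-2+o(1)}$.

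**Step 5: Concentration.** Apply the Efron–Stein inequality to $f(\mathcal K,\theta B)$, as a function of $V$ and the individual measurements. By Step 4, each of the $O(d)$ measurements contributes at most $d^{-2+o(1)}$. By (F1), $V$ contributes at most $d^{-1+o(1)}$. Thus
$$\operatorname{Var}f(\mathcal K,\theta B)\le d^{-1+o(1)}.\tag{11}$$

Moreover, $\mathbb Ef(\mathcal K,\theta B)$ does not depend on $P$. For any other Pauli matrix $P_0\ne I$, there is a Clifford unitary $U$ with $UPU^H=P_0$. Conjugation by $U$ permutes the non-identity Pauli matrices up to sign. The substitution $(V,P_i)\mapsto(UV,\pm UP_iU^H)$ therefore preserves the joint law, fixes $\mathcal K$, and expresses $B$ through $P_0$.

**Step 6: The exchange.** Let $\mathcal K$ contain $V^HP_jV$ for $j<i$ and $G_j$ for $j>i$. We compare the expectations of (10), with $f=F$ and $\theta=0$, for $A=V^HP_iV$ and for $A=G_i$. Nothing now depends on $B$, so $\zeta,\varphi\prec d^{-1/2}$ with no exceptional event.

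Each entry of $J$ and $S$ is a quadratic form $q(A)$ whose coefficients depend only on $\mathcal K$, and $|q(A)|\le D\|A\|^2$ for all $A\in\mathbb H$. The $d^2$ matrices $V^HQV/\sqrt d$, with $Q$ a Pauli matrix, are an orthonormal basis of $\mathbb H$. So every such form satisfies
$$\mathbb E_{G_i}q(G_i)=d^{-2}\sum_Qq(V^HQV)=\mathbb E_{P_i}q(V^HP_iV)+O(D/d^2).\tag{12}$$
Let $\bar J,\bar S$ be the averages of $J,S$ over Gaussian $A$. We claim that, for both choices of $A$,
$$\|J-\bar J\|_{L^2}+\|S-\bar S\|_{L^2}\le d^{-1/6+o(1)}.\tag{13}$$

For Gaussian $A$, the gradient of $q$ has Frobenius norm at most $D\|A\|$. The Gaussian Poincaré inequality then gives the stronger bound $d^{-1/2+o(1)}$.

For Pauli $A$, condition on $P_i=P$. Then $\alpha J_{tu}$ is a first derivative of $\theta\mapsto\langle B,N_t(\mathcal K,\theta B)\rangle$ at zero, and $S_{tu}$ is a second derivative of $\theta\mapsto F(\mathcal K,\theta B)$. Replace these derivatives by finite differences with step $h=d^{-1/6}$, at a cost of $Dh$. By (11), the finite differences are within $h^{-2}d^{-1/2+o(1)}$ of their means in $L^2$, and these means do not depend on $P$. So $J$ and $S$ are within $d^{-1/6+o(1)}$ of deterministic matrices in $L^2$. They are at least as close to their averages over $P_i$, and (12) gives (13).

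Now replace $J,S$ by $\bar J,\bar S$ in (10). By (13), the bounds on $\zeta,\varphi$ and the Cauchy–Schwarz inequality, the expectation changes by at most $d^{-7/6+o(1)}$. The main term has become a quadratic form in $A$ with coefficients depending only on $\mathcal K$, so (12) applies to it. One exchange therefore changes $\mathbb EF$ by at most $d^{-7/6+o(1)}$. Summing over the $m$ exchanges completes the proof. ∎

### 5.2 Correctness of Algorithm 1

**Theorem 2.** *Let $\alpha>2r$ and $\delta>0$. There is a constant $T_0$, depending only on $r$, $\alpha$ and a lower bound for $\lambda_r$, such that the following holds whp in the Pauli model. For every $y=\mathcal AX^\star+\xi$ with $\|\xi\|_2\le d^{-\delta}$ and every $j\ge0$, Algorithm 1 satisfies*
$$\|X^{T_0+T_1+j}-X^\star\|_F\le(1-\log^{-19}d)^j+\log^{19}d\;\|\xi\|_2 .$$
*In particular, without noise it reaches any accuracy $\epsilon<1/2$ in $O(\log^{19}d\,\log(1/\epsilon))$ iterations.*

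*Proof.* First let $\xi=0$. Put $\epsilon_d=\exp(-(\log\log d)^{3/2})$, which is eventually smaller than every negative power of $\log d$. We write Steps 2 and 3 of the algorithm as a program, inserting zero queries where an extra test is needed.

In Step 2, query $N^0=X^\star$ and $N^{t+1}=X^\star-X^{t+1}+b_tN^t$, so that $z^t=\mathcal AN^t$. The answer $M^t=\mathcal KN^t$ determines $R^t=X^t+M^t$ and $\sigma_t^2=\langle N^t,M^t\rangle/\alpha$. Test that
$$|\sigma_t^2/s_t^2-1|<0.01,\qquad\|R^t-X^\star\|<2.02\,s_t .$$
When these tests pass, $R^t/\sigma_t$ is bounded and has at most $r$ eigenvalues above $2.04$. So Lemma 2(a) applies to $X^{t+1}$ and $b_t$.

In Step 3, query $X^\star-X^t$. Before each evaluation of $\mathcal P(W)$, test that $\|W-X^\star\|<\lambda_r/4$, so that (4) applies. At the end, test that $\|X^{T_0+T_1}-X^\star\|<\epsilon_d$. By the chain rule, this program has length $O(T_1)$ and size $(\log d)^{O(T_1)}$.

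Let $\gamma$ be the Gaussian constant of Lemma 3, and choose $T_0$ with $(2r/\alpha)^{T_0/2}\le\mu_0\gamma/(3C_1)$. In the Gaussian model, Lemma 5 shows that whp the tests of Step 2 pass with margin. Projection at most doubles the distance to $X^\star$. So by (5), Step 3 starts within $\mu_0\gamma/C_1$ of $X^\star$. Lemma 4 then gives $\|W-X^\star\|\le\lambda_r/8$ throughout, and a final error of at most $(1-\mu_0\gamma/2)^{T_1}=o(\epsilon_d)$. All queries have bounded nuclear norm, so all answers are bounded. The program thus accepts with margin whp.

By Theorem 1, it accepts whp in the Pauli model. Work on this event, and assume also $|\mathcal K|\le\log^7d$ and (2).

Now allow $\xi\ne0$. The tests keep the noiseless trajectory a constant distance inside the regions where Lemma 2(a) and (4) apply. Measure $X$ in nuclear norm and $y,z$ in Euclidean norm. By Definition 2.3, each iteration is $\log^Cd$-Lipschitz in $(X,z,y)$ within distance $\log^{-C}d$ of that trajectory. By induction, noise moves the first $T_0+T_1$ iterates by at most $(\log d)^{O(T_1)}d^{-\delta}=o(\epsilon_d)$.

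Step 4 therefore starts within $O(\epsilon_d)$ of $X^\star$. Apply Lemma 4 repeatedly, with $\mu=\log^{-8}d$ and $\gamma=\log^{-10}d$. The iterates remain in its neighborhood, and summing the geometric series gives the bound. ∎

### 5.3 Optimality of Algorithm 1

**Theorem 3.** *Let $\alpha<2r$. For large $d$ and any choice of the $m$ measurements, every measurable estimator equals $X^\star$ with probability zero, even if it knows the spectrum.*

*Proof.* The states $V\Lambda V^H$ form a connected analytic manifold of dimension at least $2r(d-r)>m$. Outside a closed null set, the restriction of $\mathcal A$ to this manifold has constant rank. In suitable local coordinates it is then a projection with fibers of positive dimension. The set on which the estimator is correct meets each fiber in at most one point. By Fubini's theorem, this set is null. ∎

## 6. Application: Convex tomography

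**Problem:** The convex methods compared in [1] minimize $\|\mathcal AX-y\|_2^2$ over $X\succeq0$. One imposes $\|X\|_*\le1$. The other adds a nuclear-norm penalty and rescales the result to have unit trace. We now solve Problem 2, which shows where these methods fail. The first half of the proof uses the least-squares dual certificate of [8].

**Theorem 4.** *In the Pauli model with $y=\mathcal AX^\star$, the following hold whp.*

*(a) If $\alpha>6r$, then $X^\star$ is the only Hermitian matrix with $\mathcal AX=y$ and $\|X\|_*\le1$.*

*(b) If $\alpha<6r$, there is $X'\succeq0$ with $\mathcal AX'=y$ and $\operatorname{tr}X'\le1-c$. There is also a density matrix $X''$ with $\mathcal AX''=y$ and $\|X''-X^\star\|_F\ge c$. The constant $c>0$ does not depend on $d$.*

*Proof.* Matrices that fit a list of measurements also fit any sublist, so we may assume $\alpha>2r$. Starting from $N_1=0$, make the queries
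$$N_{j+1}=N_j+\mu_0(\Pi-\mathcal P_{\mathcal T}\mathcal KN_j),\qquad j=1,\dots,T_1 .$$
Put $N=N_{T_1+1}\in\mathcal T$, $z=\mathcal AN$ and $Y=\mathcal KN$. Let $\mathcal K_{\mathcal T}$ be the compression of $\mathcal K$ to $\mathcal T$.

Consider the Gaussian model. By Lemmas 1 and 3, whp the queries are bounded and $\|\Pi-\mathcal P_{\mathcal T}Y\|_F=o(\epsilon_d)$. By the inverse Wishart law, $\langle\Pi,\mathcal K_{\mathcal T}^{-1}\Pi\rangle$ is distributed as $r\alpha d/\chi^2_{m-k+1}$. Hence
$$\operatorname{tr}N=\langle\Pi,N\rangle\to\alpha s^2,\qquad\|z\|_2^2=\langle N,Y\rangle\to\alpha s^2,\qquad\text{where } s^2=\frac r{\alpha-2r}.$$
The vector $z$ depends only on $\mathcal A|_{\mathcal T}$, which is independent of $\mathcal A|_{\mathcal T^\perp}$. So $Y_\perp$ is $\|z\|_2/\sqrt\alpha$ times a corner of order $d-r$ of an independent GUE matrix. Its spectral distribution tends to the semicircle law $\rho$ on $[-2s,2s]$, and $\|Y_\perp\|\to2s$. We have $2s<1$ exactly when $\alpha>6r$.

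(a) Add the tests $\|\Pi-\mathcal P_{\mathcal T}Y\|<\epsilon_d$ and $\|Y_\perp\|<(1+2s)/2$. By Theorem 1, they pass whp in the Pauli model. There, put
$$Y'=Y+\mathcal K\mathcal K_{\mathcal T}^{-1}(\Pi-\mathcal P_{\mathcal T}Y).$$
By Lemmas 1 and 3, $\|Y'-Y\|\le\epsilon_d\log^Cd\to0$. Thus $Y'$ lies in the range of $\mathcal A^*$, with $\mathcal P_{\mathcal T}Y'=\Pi$ and $\|Y'_\perp\|<1$.

Let $\Delta\ne0$ satisfy $\mathcal A\Delta=0$. Then $\langle Y',\Delta\rangle=0$, and $\Delta_\perp\ne0$ by (2). Therefore
$$\|X^\star+\Delta\|_*\ge1+\langle\Pi,\Delta\rangle+\|\Delta_\perp\|_*=1-\langle Y'_\perp,\Delta_\perp\rangle+\|\Delta_\perp\|_*>1 .$$

(b) Now $2s>1$. Choose $h$ as a constant $h_0>0$ plus a nonnegative smooth bump supported in $(1,2s)$, such that
$$\int h\,d\rho=1,\qquad a:=\int xh(x)\,d\rho(x)>1.$$
Test that $|\langle N,Y\rangle/(\alpha s^2)-1|<1/2$. For a small constant $\tau>0$, define
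$$E=\frac{h(Y_\perp)_\perp}d,\qquad N'=\frac{\langle E,Y\rangle}{\langle N,Y\rangle}N,\qquad\Delta=\tau(E-N')+\frac{2\tau^2}{\lambda_r}N'^2 .$$
Since $\|\cdot\|_*\le d\|\cdot\|$, Lemma 2(a) shows that $\Delta$ is an admissible query.

In the Gaussian model, $\operatorname{tr}E\to1$ and $\operatorname{tr}N'\to a$. Also $\|N'\|\le C_2/2$ whp, for a constant $C_2$ independent of $\tau$. The vector $\mathcal A(E-N')$ is the component of $\mathcal AE$ orthogonal to $z$. Condition on $\mathcal A|_{\mathcal T}$ and $Y_\perp$, which determine $z$ and $E\in\mathcal T^\perp$. That component is then a centered Gaussian vector with mean squared norm $O(\|E\|_F^2)=O(1/d)$. Consequently
$$\|\mathcal K\Delta\|\le C\tau^2+o_P(1),\qquad|\operatorname{tr}\Delta+\tau(a-1)|\le C\tau^2+o_P(1).$$
For a sufficiently small $\tau\le\lambda_r/(4C_2)$, the tests
$$\|N'\|<C_2,\qquad\|\mathcal K\Delta\|<\frac{\tau h_0}{2\alpha},\qquad|\operatorname{tr}\Delta+\tau(a-1)|<\frac{\tau(a-1)}2$$
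therefore pass with margin whp. By Theorem 1, they pass whp in the Pauli model, and $|\langle A_i,\Delta\rangle|\le d^{-1/3}$ for all $i$. We work in that model from now on.

Since $N'\in\mathcal T$, we have $N'=\Pi N'+N'\Pi-\Pi N'\Pi$. For every vector $v$, this gives
$$\tau\,v^HN'v\le2\tau\|\Pi v\|_2\|N'v\|_2+\frac{\lambda_r}4\|\Pi v\|_2^2\le\frac{3\lambda_r}4\|\Pi v\|_2^2+\frac{2\tau^2}{\lambda_r}\|N'v\|_2^2 .$$
Hence $X^\star+\Delta\succeq\frac{\lambda_r}4\Pi+\tau E\succeq\frac{\tau h_0}dI$.

Let $\Delta_0$ be the orthogonal projection of $\Delta$ onto the span of the $A_i$. It is traceless. It equals $\frac\alpha d\mathcal K\Delta$, minus one term $\frac1d\langle A_i,\Delta\rangle A_i$ for each repeated draw. The expected number of repeated draws is $O(1)$, so whp
$$\|\Delta_0\|\le\frac{\tau h_0}{2d}+\frac{\log d}{d^{4/3}}<\frac{\tau h_0}d .$$
Thus $X'=X^\star+\Delta-\Delta_0$ is positive semidefinite, fits $y$, and has trace at most $1-\tau(a-1)/2$.

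Finally, $\mathcal AI=0$, so the density matrix $X''=X'+(1-\operatorname{tr}X')I/d$ also fits $y$. It satisfies
$$\sqrt r\,\|X''-X^\star\|_F\ge\langle\Pi,X^\star-X''\rangle\ge\tau(a-1)/2-r/d .\qquad∎$$

For $\alpha<6r$, the constrained method thus has a global minimizer at constant distance from $X^\star$. The penalized method cannot return $X^\star$ for any positive penalty, even after rescaling: for $b>0$, the matrix $bX'$ has the same residual as $bX^\star$ and a smaller trace.

## 7. Conclusions

For random states of fixed rank, Pauli tomography needs $2rd$ measurements to leading order, and projected gradient descent attains this count after a message-passing initialization. Convex recovery needs $6rd$. The advantage of the joint rank and trace projection observed in [1] is therefore a factor of three. The same thresholds hold for any given state if one Haar-random rotation is applied before measuring.

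Three questions remain open. Our proof needs random eigenvectors, and it would be useful to replace this by an explicit condition on the Pauli coefficients of the state. We have not treated ranks that grow with $d$. We also do not know whether iteration (1) reaches the threshold $2rd$ from a random starting point.
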